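# Complexity Results on Minimizing Neural Nets and Net Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how hard it is to find the smallest neural net, or the smallest net architecture, that does the work of a given one. The nets have boolean inputs and arbitrary depth, and size is the number of non-input nodes. Our main result is that it is $\Sigma_2^p$-hard to tell whether a given net with $N$ nodes is *equivalent to a two-node net* or is *already optimal*. This holds for each fixed $N\ge 3$, and for $N$ as large as a fixed power of the instance length. It holds for both threshold and ReLU hidden units. Thus, unless the polynomial-time hierarchy collapses, a polynomial-time algorithm with a satisfiability oracle cannot always save one node, even when all but two could be saved. No wider gap is possible, since equivalence to some one-node net is in co-$\mathcal{NP}$.

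We also show that finding an optimal modular net architecture is $\Pi_3^p$-complete, with nearly the same gap, and that comparing two architectures is $\Sigma_3^p$-complete. These results settle all four problems that Lin and Vitter left unresolved in their classification of neural net optimization. They also imply that it is $\Sigma_2^p$-complete to decide whether three linear inequalities in 0–1 variables can be replaced by two.

## 1 Introduction

Before a neural net can be trained, its architecture has to be chosen. An architecture that is too small cannot represent the target, and one that is too large wastes examples and computation. Lin and Vitter [1991] asked how hard it is to make this choice well. They formulated seven problems about comparing and optimizing nets and architectures, and determined the exact complexity of three. In this paper we determine the other four:

| Problem | Lin and Vitter [1991] | This paper |
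|---|---|---|
| OPTIMAL EQUIVALENT NET | $\mathcal{NP}$-hard, in $\Sigma_2^p$ | $\Sigma_2^p$-complete |
| OPTIMAL NET ARCHITECTURE | $\mathcal{NP}$-hard, in $\Pi_3^p$ | $\Pi_3^p$-complete |
| NET ARCHITECTURE NONCONTAINMENT | $\Sigma_2^p$-hard, in $\Sigma_3^p$ | $\Sigma_3^p$-complete |
| NET ARCHITECTURE INEQUIVALENCE | $\Sigma_2^p$-hard, in $\Sigma_3^p$ | $\Sigma_3^p$-complete |

Our main result is much stronger than the first line of the table. The problem stays $\Sigma_2^p$-hard under the promise that the given net either shrinks to two nodes or does not shrink at all. The level of the hierarchy matters here. A satisfiability solver can check a proposed smaller net, and $\mathcal{NP}$-hardness leaves open that polynomially many calls to the solver could find a nearly optimal one. We show that they cannot guarantee any improvement unless the hierarchy collapses.

Most earlier work concerns training, where the target is a list of examples (see, for example, [Judd 1988], [Blum and Rivest 1992], and [Khot and Saket 2011]). For threshold nets that problem is in $\mathcal{NP}$. For ReLU nets with real inputs, Wurm [2024] gives upper bounds on testing minimality, and Lee [2026] proves that minimizing the number of nodes in two hidden layers is $\mathcal{NP}$-hard. Closer to our setting, Chvátal and Hammer [1977] show that minimizing the number of inequalities in a 0–1 program is $\mathcal{NP}$-hard. Hegedüs and Megiddo [1996] show that recognizing the DNF formulas that are unions of $K\ge3$ halfspaces is $\mathcal{NP}$-hard, co-$\mathcal{NP}$-hard, and in $\Sigma_2^p$. We prove the last two problems $\Sigma_2^p$-complete.

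Hardness for $\Sigma_2^p$ is known for minimizing DNF formulas, even approximately [Umans 1999, 2001], and for minimizing general formulas [Buchfuhrer and Umans 2011] [Jaakkola 2026]. Those proofs use the syntactic structure of a small formula. A competing neural net may have any wiring and any real weights, and our lower bound is geometric.

Section 2 gives the definitions. In Section 3 we prove the main result from a geometric lemma, which we establish in Section 4. In Section 5 we treat architectures. The matching upper bounds are in the appendix.

## 2 The Neural Net Model

We use the model of [Lin and Vitter 1991] with inputs from $\{0,1\}^n$. Weights in a problem instance are integers written in binary. Our lower bounds allow the competing nets to have real weights. All reductions are deterministic, polynomial-time, and many-one.

**Definition 1** A *linear threshold unit* outputs 1 if a given affine function of its inputs is nonnegative, and 0 otherwise. A *neural net* $f$ is an acyclic circuit of such units, one of which is the output node; the others are *hidden*. Its *size* $|f|$ is the number of units. We write $\mathit{opt}(f)$ for the least size of a net that computes the same function. In an *$N$-cascade net* there are $N$ units, and each reads only the inputs and the preceding unit.

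An intersection of $N$ halfspaces $g_1\ge0,\dots,g_N\ge0$ is computed by an $N$-cascade net. The first node tests $g_1\ge0$. Node $j$ tests $g_j+M'(o_{j-1}-1)\ge0$, where $o_{j-1}$ is the output of node $j-1$ and $M'$ exceeds every $|g_j|$ on the cube.

**Definition 2** A *modular net architecture* $F$ is a net in which some units may be left undefined. The set of functions obtained by filling them in with threshold units is $\mathit{Comp}(F)$. The size $|F|$ counts all units, and $\mathit{opt}(F)$ is the least size of an architecture $F'$ with $\mathit{Comp}(F')\supseteq \mathit{Comp}(F)$.

Let $\mathcal F_K$ be the architecture with $K$ undefined units, each reading the inputs and all earlier units. It computes exactly the functions that have nets of size at most $K$. Hence
$$\mathit{opt}(F)=\max\{\mathit{opt}(f)\mid f\in \mathit{Comp}(F)\}.\tag{1}$$

Our lower bound applies to a wider class of nets.

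**Definition 3** In a *piecewise linear net*, each hidden node applies its own function $\sigma:\Re\to\Re$ to an affine combination of the inputs and earlier nodes. The line is partitioned into finitely many intervals, called *pieces*, on each of which $\sigma$ is affine. Continuity is not required. The output node is a threshold unit and has two pieces. The *number of patterns* is the product of the numbers of pieces of all non-input nodes. The *input rank* is the dimension of the span of the weight vectors with which the hidden nodes read the inputs. A *ReLU net* uses $\sigma(\xi)=\max(0,\xi)$ at every hidden node.

A threshold or ReLU net of size less than $N$ has input rank at most $N-2$ and fewer than $2^N$ patterns. Throughout, $\|\cdot\|$ is the maximum norm.

## 3 Cascade Neural Nets and Optimal Equivalent Nets

In this section we consider the following problem:

OPTIMAL EQUIVALENT NET
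*Instance:* A net $f$ and an integer $K\ge1$.
*Question:* Is $\mathit{opt}(f)\le K$?

We reduce from the truth of sentences $\Phi=(\exists w)(\forall x)\,\phi(w,x)$, where $\phi$ is a boolean formula. This problem is $\Sigma_2^p$-complete [Stockmeyer 1977].

**Theorem 1** *Given $\Phi$ and integers $k\ge N\ge3$ in unary, we can construct in polynomial time an $N$-cascade net $f$, computing an intersection of $N$ halfspaces, with the following properties:*

1. *If $\Phi$ is true, then $f$ equals an intersection of two halfspaces. In particular, $\mathit{opt}(f)\le2$.*
2. *If $\Phi$ is false, then $f$ is not computed by any piecewise linear net with input rank at most $N-2$ and at most $2^k$ patterns. In particular, $\mathit{opt}(f)=N$.*

The idea is as follows. Let $d=N-1$. An input encodes a vector $u\in\mathbb Z^d$ that is either short noise, or short noise plus a long signal. The $d+1$ sides of a simplex tell these cases apart. Two halfspaces also suffice if there is a direction $(1,w,\dots,w^{d-1})$ to which no permitted signal is orthogonal. We permit a signal only if the input contains, for each $w$ to which it is orthogonal, an $x$ that falsifies $\phi(w,x)$. A witness for $\Phi$ therefore gives such a direction. If there is no witness, every signal is permitted.

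The difficulty is that a competing net need not be a function of $u$. It sees all the input bits, including the description of the signal, and may weight them at arbitrary scales. The lemma below overcomes this difficulty.

**Definition 4** Given positive integers $d,D,T,P$, let $A=\{0,\dots,2^P-1\}^d$. A *plan* consists of an integer $1\le s<2^P$, an index $1\le t\le T$, and points $a_i,b_i\in A$, for $1\le i\le T$, such that
$$\|b_i-a_i\|\le s\quad\text{for } i\ne t,\qquad\qquad b_t-a_t\in (DTs)\,\mathbb Z^d\setminus\{0\}.$$
We call $b_t-a_t$ the *signal*.

**Definition 5** A function $\Psi:\Re^d\to\{0,1\}$ is *$k$-simple* if it satisfies two conditions. First, it is nondecreasing in its last coordinate. Second, there is a family of fewer than $2^k$ open or closed halfspaces such that $\Psi(\xi)=\Psi(\xi')$ whenever no member of the family contains exactly one of $\xi$ and $\xi'$.

**Lemma 1 (Masking)** *Given $d\ge2$, $k\ge1$, and $D\ge1$, we can compute $T$ and $P$ in unary, in time polynomial in $d$, $k$, and $\log D$, so that the following holds. For arbitrary maps $\ell_1,\dots,\ell_T:A\to\Re^d$ there is a plan such that, for every $k$-simple $\Psi$, some choice of $c_i\in\{a_i,b_i\}$, $i\neq t$, satisfies*
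$$\Psi\Big(\ell_t(b_t)+\sum_{i\ne t}\ell_i(c_i)\Big)\ \ge\ \Psi\Big(\ell_t(a_t)+\sum_{i\ne t}\ell_i(c_i)\Big).\tag{2}$$

Note that $\Psi$ may depend on the plan. We prove Lemma 1 in Section 4.

*Proof of Theorem 1:* Let $w$ have $m$ bits, and identify it with an integer $0\le w<2^m$. For $u\in\mathbb Z^d$ we write
$$u(w)=u_1+u_2w+\dots+u_dw^{d-1}.$$
Put $W=d\,2^{md}$, so that $|u(w)|\le W\|u\|$. Put $D=3W$, and take $T$ and $P$ from Lemma 1.

A *certified plan* is a plan together with a list of $d$ pairs $(w,x)$ that meets the following condition: every integer root $0\le w<2^m$ of the signal's polynomial occurs in a pair for which $\phi(w,x)$ is false. Integer roots can be found in polynomial time, for example by factoring over the rationals [Lenstra et al 1982]. So we can build in polynomial time a NAND circuit $\Gamma$ that accepts exactly the encodings of certified plans. We encode $s$ and the coordinates of the points in binary, and $t$ as a unit vector of $T$ bits.

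Regard a point $c\in A$ as a string of $dP$ bits. Let $\kappa=(\mu,\nu,\alpha,\beta)$ range over all choices of $1\le\mu,\nu\le dP$ and $\alpha,\beta\in\{0,1\}$. Define $\chi_\kappa(c)$ to be 1 if bit $\mu$ of $c$ is $\alpha$ and bit $\nu$ is $\beta$, and 0 otherwise. We add gates to $\Gamma$ that compute all the bits
$$h_{i,\kappa}=\chi_\kappa(a_i)\vee\chi_\kappa(b_i).$$

*The inputs.* The input of $f$ consists of a *header* and $T$ *blocks*, on which we impose linear equations.

The header has a bit for each input and each gate of $\Gamma$, and a slack bit for each gate. A gate $q=\mathrm{NAND}(q',q'')$ with slack bit $e$ gets the equation $q'+q''+2q-e=2$. This equation can be satisfied exactly when $q$ has the correct value. One further equation says that $\Gamma$ accepts.

Block $i$ has $dP$ bits encoding a point $c_i\in A$, and two bits $y_{i,\kappa}$ and $y'_{i,\kappa}$ for each $\kappa$. Its equations are
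$$\sum_{\beta}y_{i,(\mu,\nu,\alpha,\beta)}=[\text{bit $\mu$ of $c_i$ is }\alpha],\qquad \sum_{\alpha}y_{i,(\mu,\nu,\alpha,\beta)}=[\text{bit $\nu$ of $c_i$ is }\beta],$$
$$y_{i,\kappa}+y'_{i,\kappa}=h_{i,\kappa}.$$
Each bracket is a bit or its complement, so the equations are linear. They force
$$y_{i,\kappa}=\chi_\kappa(c_i),\qquad y'_{i,\kappa}=h_{i,\kappa}-\chi_\kappa(c_i).\tag{3}$$
If $c_i\in\{a_i,b_i\}$, the values in (3) are bits and satisfy the equations. Otherwise $c_i$ differs from $a_i$ in some bit $\mu$ and from $b_i$ in some bit $\nu$. Then some $\kappa$ has $\chi_\kappa(c_i)=1$ and $h_{i,\kappa}=0$, and there is no solution. (This is the familiar reason why any two vertices of the boolean quadric polytope are adjacent; see [Padberg 1989].)

We call an input *valid* if it satisfies all the equations. A valid input thus amounts to a certified plan and a free choice of $c_i\in\{a_i,b_i\}$ for each $i$.

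We combine the equations $E_1=0,E_2=0,\dots$ in the classical way (see, for example, [Bradley 1971]). Let $E=\sum_r M_0^rE_r$, where the integer $M_0$ exceeds every $|E_r|$ on the cube. Then $E$ is an integer affine form that vanishes exactly on the valid inputs.

*The net.* Let $u=\sum_{i=1}^T(c_i-a_i)$. Both $s$ and the coordinates of $u$ are integer linear forms in the input bits. With $M=2WT2^P$, define
$$g_j=u_j+Ts+ME\quad(1\le j\le d),\qquad\qquad g_N=dTs-\sum_{j=1}^du_j-ME.$$
Let $f$ be the $N$-cascade net for $g_1\ge0,\dots,g_N\ge0$. We claim that
$$f=1\quad\Longleftrightarrow\quad\text{the input is valid and }c_t=a_t.\tag{4}$$
The part of each $g_j$ other than $\pm ME$ has absolute value less than $M$. Hence $E<0$ gives $g_1<0$, and $E>0$ gives $g_N<0$.

Now let the input be valid. If $c_t=a_t$, then $\|u\|\le Ts$, and all $N$ inequalities hold. If $c_t=b_t$, then $\|u\|\ge(3W-1)Ts>(2d-1)Ts$. The $N$ inequalities together imply $-Ts\le u_j\le(2d-1)Ts$ for all $j$, so one of them fails. This proves (4).

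*Case 1.* Suppose $\Phi$ is true, with witness $w$. We show that $f$ is the intersection of the two halfspaces
$$WTs+u(w)+ME\ge0,\qquad\qquad WTs-u(w)-ME\ge0.$$
Since $|WTs\pm u(w)|<M$ on the cube, both hold exactly when the input is valid and $|u(w)|\le WTs$.

Consider a valid input. If $c_t=a_t$, then $|u(w)|\le W\|u\|\le WTs$. Suppose that $c_t=b_t$, and let $v$ be the signal. No $x$ falsifies $\phi(w,x)$, and the plan is certified, so $v(w)\ne0$. As $v(w)$ is a multiple of $DTs=3WTs$, we have
$$|u(w)|\ge|v(w)|-W\|u-v\|\ge2WTs>WTs.$$
By (4), the intersection equals $f$.

*Case 2.* Suppose $\Phi$ is false, and suppose that $f$ is computed by a piecewise linear net with input rank at most $d-1$ and at most $2^k$ patterns.

Choose a $d\times n$ matrix $\Omega$ whose first $d-1$ rows span the input weight vectors of the hidden nodes, and whose last row is the input weight vector of the output node. We can rewrite the net so that, on input $\vec z$, it reads only $\xi=\Omega\vec z$. The hidden nodes read $\xi_1,\dots,\xi_{d-1}$, and the output node reads $\xi_d$ with weight 1. Let $\Psi_0:\Re^d\to\{0,1\}$ be the function of the rewritten net.

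We check that $\Psi_0$ is $k$-simple. It is clearly nondecreasing in $\xi_d$. Number the nodes in topological order, and let node $j$ have $r_j$ pieces. Once a piece is fixed for each earlier node, the argument of node $j$ is an affine function of $\xi$. Unless that function is constant, each of the $r_j-1$ boundaries between pieces defines a halfspace. The total number of these halfspaces is at most
$$\sum_j r_1\cdots r_{j-1}(r_j-1)=\prod_jr_j-1<2^k.$$
If none of them separates $\xi$ from $\xi'$, then by induction the two points select the same piece at every node, including the output node.

By (3), on valid inputs we have
$$\Omega\vec z=\xi_0+\sum_{i=1}^T\ell_i(c_i),$$
where $\xi_0$ depends only on the header, and the maps $\ell_i:A\to\Re^d$ do not depend on the header. Indeed, we put the contribution of the term $h_{i,\kappa}$ in $y'_{i,\kappa}$ into $\xi_0$, and every other contribution of block $i$ is a fixed function of $c_i$.

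Apply Lemma 1 to these maps. The signal of the resulting plan is nonzero, so its polynomial has at most $d-1$ roots. Because $\Phi$ is false, every $w$ has a falsifying $x$, and the plan can be certified. Fix a header that does so.

The function $\Psi(\xi)=\Psi_0(\xi_0+\xi)$ is $k$-simple, so (2) holds for some choice of the $c_i$. But by (4) the left side of (2) is 0 and the right side is 1. This contradiction completes the proof. $\square$

The upper bounds in the following corollaries are justified in the appendix.

**Corollary 1** *For each fixed $K\ge2$, OPTIMAL EQUIVALENT NET is $\Sigma_2^p$-complete, even for $(K+1)$-cascade nets. Deciding whether $\mathit{opt}(f)=|f|$ is $\Pi_2^p$-complete, even for three-node nets.*

*Proof:* Apply Theorem 1 with $k=N=K+1$. For the second statement take $K=2$. $\square$

**Corollary 2** *It is $\Sigma_2^p$-hard to distinguish $\mathit{opt}(f)\le2$ from $\mathit{opt}(f)=|f|$. This holds for each fixed size $|f|\ge3$. For some constant $\delta>0$, it also holds for nets of description length $L$ and size $|f|\ge L^\delta$. Unless $\Sigma_2^p=\Delta_2^p$, no polynomial-time algorithm with an $\mathcal{NP}$ oracle finds a smaller equivalent net for every $f$ with $\mathit{opt}(f)\le2<|f|$. All these statements also hold for ReLU nets.*

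*Proof:* Take $k=N$, with $N$ either fixed or equal to the length of $\Phi$. If the algorithm existed, we could run it on $f$ up to its time bound and use the oracle to test whether its output is a smaller equivalent net. The test succeeds exactly when $\Phi$ is true.

For ReLU nets, an intersection of $N$ integer halfspaces is computed by the hidden nodes $\max(0,-g_j)$, for $j<N$, and the output test $g_N-M'\sum_{j<N}\max(0,-g_j)\ge0$. This gives size $N$ in general and size 2 in Case 1. Case 2 already covers ReLU nets. $\square$

**Corollary 3** *For each fixed $K\ge2$, the following problems are $\Sigma_2^p$-complete:*

1. *Given $K+1$ linear inequalities in 0–1 variables, are there $K$ linear inequalities in the same variables with the same 0–1 solutions?*
2. *Given a DNF formula with at most four literals per term, is it a union of $K$ halfspaces?*

*Proof:* Take $k=N=K+1$. For the first problem use $g_1\ge0,\dots,g_N\ge0$.

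For the second, each equation $E_r=0$ involves at most four bits. Since $t$ is encoded as a unit vector, the condition $c_t=a_t$ is a conjunction of three-literal clauses. By (4), we can therefore write $\neg f$ as a DNF formula of the required kind in polynomial time. It is a union of $K$ halfspaces exactly when $f$ is an intersection of $K$ halfspaces. $\square$

## 4 Masking a Signal by Noise

In this section we prove Lemma 1. For a sequence of scales $j$, we construct noise that hides every displacement in a convex set $U_j\subseteq\Re^d$. We then find a scale at which a large part of the range of one map $\ell_t$ lies in a moderate multiple of $U_j$. Monotonicity takes care of one coordinate, so only $d-1$ dimensions remain to be controlled. Signals have $d$ degrees of freedom, and the pigeonhole principle supplies one that is hidden.

We borrow two standard tools: bases of maximum volume (the barycentric spanners of [Awerbuch and Kleinberg 2008]), and covering by a maximal dissociated set (see [Tao and Vu 2006]).

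*Proof of Lemma 1:* Let $R=2d^2k$ and $C=2^R$. Since $4d<4^d$, we have $(4d)^{dk}<C$. For a positive integer $J$, put
$$T=(J+1)kdR+R,\qquad Q=(7DTJC)^d,\qquad \Lambda=3JCQ.$$
We fix the least $J$ for which
$$2^J>\Lambda^R,\tag{5}$$
and the least $P$ for which $2^P>Q^J$. Since $\log\Lambda^R=O\big(Rd(R+\log D+\log J)\big)$, the numbers $J$, $T$, and $P$ are polynomially bounded and can be computed in polynomial time.

Let the maps $\ell_i$ be given. A *move at scale $j$* is a set $I$ of at most $R$ indices, together with points $a_i,b_i\in A$ satisfying $\|b_i-a_i\|\le Q^j$ for each $i\in I$. Its *value* is
$$\sum_{i\in I}\big(\ell_i(b_i)-\ell_i(a_i)\big).$$

We select moves in rounds $(j,\tau)$, for $j=0,\dots,J$ and, within each $j$, for $\tau=1,\dots,k$. Initially no index is used, and $Z_{j,0}=\Re^d$. Round $(j,\tau)$ proceeds as follows:

1. Call a move at scale $j$ *eligible* if its indices are unused and its value lies in $\frac1{2d}Z_{j,\tau-1}$.
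2. Consider the families of eligible moves that have pairwise disjoint index sets and linearly independent values. Among those with the most members, select one whose values span a parallelotope of the largest volume.
3. Let $Z_{j,\tau}$ be the set of linear combinations of the selected values with coefficients in $[-1,1]$. It is $\{0\}$ if the family is empty. Mark the indices of the selected moves as used.

Each round uses at most $dR$ indices. So at least $R$ indices are never used, and we call them *free*. Define
$$B_j=\tfrac1{2d}Z_{j,k},\qquad\qquad U_j=\operatorname{conv}(B_0\cup\dots\cup B_j).$$
These sets are compact, convex, and symmetric about 0, and $U_j\subseteq U_{j+1}$.

We first show that the selected moves hide the displacements in $U_j$.

**Lemma 2** *Let $\zeta$ be the sum of the values of a uniformly random subset of the moves selected at scales $0,\dots,j$. For any $\xi\in\Re^d$ and $v\in U_j$, a given halfspace separates $\xi+\zeta$ from $\xi+\zeta+v$ with probability at most $2^{-k}$.*

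*Proof:* Let $\lambda$ be the linear functional defining the halfspace. We may assume $\lambda(v)\ne0$. For some $j'\le j$ we have $|\lambda(v)|\le\max_{B_{j'}}|\lambda|$. Let $\rho_\tau$ be the maximum of $|\lambda|$ over the values selected in round $(j',\tau)$, or 0 if there are none. Then $|\lambda|\le d\rho_\tau$ on $Z_{j',\tau}$, and therefore
$$\rho_{\tau+1}\le\rho_\tau/2\quad(\tau<k),\qquad\qquad 0<|\lambda(v)|\le\rho_k/2.$$
In each of these $k$ rounds pick a move attaining $\rho_\tau$, and condition on the random choices for all other moves. Downward induction on $\tau$ gives $\rho_\tau-\sum_{\tau'>\tau}\rho_{\tau'}\ge\rho_k$. So the $2^k$ equally likely values of $\lambda(\zeta)$ are at least $\rho_k$ apart. Separation confines $\lambda(\zeta)$ to a fixed closed interval of length $|\lambda(v)|<\rho_k$, which contains at most one of them. $\square$

Next we show that the selection leaves little variety in the free indices.

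**Lemma 3** *Suppose that, in a finite list of points of $\Re^d$, the difference of any two is the value of a move at scale $j$ with free indices. Then the list can be split into fewer than $C$ classes so that differences within a class lie in $B_j$.*

*Proof:* Consider a move at scale $j$ with free indices whose value lies in $\frac1{2d}Z_{j,\tau-1}$. It was eligible in round $(j,\tau)$ and is disjoint from the selected moves. Its value is a linear combination of the selected values, since otherwise the family could be enlarged. Each coefficient has absolute value at most 1, since otherwise an exchange would increase the volume. So its value lies in $Z_{j,\tau}$.

We now start with a single class and refine it $k$ times. Suppose the differences in a class lie in $\frac1{2d}Z_{j,\tau-1}$. By the previous paragraph, the class lies in a translate of $Z_{j,\tau}$. Cut the range $[-1,1]$ of each coefficient into $4d$ equal intervals. This splits the class into at most $(4d)^d$ classes with differences in $\frac1{2d}Z_{j,\tau}$. In the end there are at most $(4d)^{dk}<C$ classes. $\square$

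The set $U_{j+1}$ can be arbitrarily much larger than $U_j$. The key step is to find a scale at which some map $\ell_t$ makes little use of the extra room.

**Lemma 4** *There are a free index $t$ and a scale $0\le j<J$ such that, for all $a,b\in\{0,\dots,Q^{j+1}\}^d$,*
$$\ell_t(b)-\ell_t(a)\in U_{j+1}\quad\Longrightarrow\quad\ell_t(b)-\ell_t(a)\in\Lambda U_j.$$

*Proof:* A *unit step* of index $i$ is a vector $\ell_i(b)-\ell_i(a)$ with $\|b-a\|\le1$. Take a maximal list $\gamma_1,\dots,\gamma_r$ of unit steps, of distinct free indices, such that no nontrivial combination with coefficients in $\{-1,0,1\}$ lies in $B_0$. We have $r<R$. Otherwise Lemma 3, applied at scale 0 to the $2^R=C$ subset sums of $\gamma_1,\dots,\gamma_R$, would give such a combination.

So some free index $t$ does not occur in the list. For a positive integer $q$, let
$$G(q)=\Big\{\sum_{i=1}^r n_i\gamma_i\ \Big|\ n_i\in\mathbb Z,\ |n_i|\le q\Big\}.$$
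By maximality, every unit step of index $t$ lies in $G(1)+B_0$.

Let $a,b\in A$ with $\|b-a\|\le Q^j$. Walk from $a$ to $b$, at each step moving every unfinished coordinate one unit toward its target. Any two points of the walk are within distance $Q^j$. Lemma 3 therefore splits their images under $\ell_t$ into fewer than $C$ classes.

Now traverse the walk as follows. Jump to the last point in the current class, then take one step unless that point is $b$, and repeat. No class is entered twice. So there are fewer than $C$ jumps, each changing $\ell_t$ by an element of $B_j$, and fewer than $C$ unit steps. Hence
$$\ell_t(b)-\ell_t(a)\in G(C)+2C\,U_j.$$
Cutting a longer walk into $Q$ parts, we obtain
$$\|b-a\|\le Q^{j+1}\quad\Longrightarrow\quad\ell_t(b)-\ell_t(a)\in G(CQ)+2CQ\,U_j.\tag{6}$$

Suppose the conclusion of the lemma fails for this $t$ and every $j<J$. Let $v_j\in U_{j+1}\setminus\Lambda U_j$ be a difference that witnesses the failure at scale $j$. By (6), there is $\omega_j\in G(CQ)$ with $v_j-\omega_j\in2CQ\,U_j$. In particular, $\omega_j\in3CQ\,U_{j+1}$.

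The $2^J$ subset sums of $\omega_0,\dots,\omega_{J-1}$ lie in $G(JCQ)$, which has at most $(2JCQ+1)^R\le\Lambda^R$ elements. By (5), two of the sums coincide. So some $\omega_j$ is a combination of $\omega_0,\dots,\omega_{j-1}$ with coefficients in $\{-1,0,1\}$. Then $\omega_j\in3jCQ\,U_j$, and
$$v_j\in(3j+2)CQ\,U_j\subseteq\Lambda U_j.$$
This contradicts the choice of $v_j$. $\square$

*Continuation of the Proof of Lemma 1.* Take $t$ and $j$ from Lemma 4, and let $s=Q^j$. Consider the points of $\{0,\dots,Qs\}^d$ whose coordinates are all multiples of $DTs$. Their number exceeds
$$\Big(\frac Q{DT}\Big)^d=(7JC)^d\,Q^{d-1}\ge C\,(2\Lambda+1)^{d-1}.$$
By Lemma 3 at scale $j+1$, there is a set $S$ of more than $(2\Lambda+1)^{d-1}$ of these points whose images under $\ell_t$ have all their differences in $U_{j+1}$. By Lemma 4, the differences lie in $\Lambda U_j$.

Let $\pi:\Re^d\to\Re^{d-1}$ delete the last coordinate, and let $V=\pi(U_j)$. The sets $\pi(\ell_t(c))+\frac12V$, for $c\in S$, all lie in one translate of $(\Lambda+\frac12)V$. We compare volumes in the dimension of $V$, which is at most $d-1$, and find that two of these sets meet. (If $V=\{0\}$, they all coincide.) So there are distinct $a_t,b_t\in S$ with
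$$\ell_t(b_t)-\ell_t(a_t)=v+(0,\dots,0,\eta),\qquad v\in U_j,\quad\eta\in\Re.$$
By exchanging $a_t$ and $b_t$ if necessary, we may assume that $\eta\ge0$.

We complete the plan as follows. An index belonging to a move selected at one of the scales $0,\dots,j$ gets its pair $a_i,b_i$ from that move. Every other index $i\ne t$ gets $a_i=b_i=0$. The conditions of Definition 4 hold.

Let $\Psi$ be $k$-simple. Choose a uniformly random subset of the moves selected at scales $0,\dots,j$. Set $c_i=b_i$ on the indices of the chosen moves, and $c_i=a_i$ for all other $i\neq t$. Then
$$\ell_t(a_t)+\sum_{i\ne t}\ell_i(c_i)=\xi+\zeta,$$
where $\xi=\sum_i\ell_i(a_i)$ and $\zeta$ is as in Lemma 2. Since $\Psi$ has fewer than $2^k$ halfspaces, for some outcome none of them separates $\xi+\zeta$ from $\xi+\zeta+v$. For that outcome,
$$\Psi\big(\xi+\zeta+v+(0,\dots,0,\eta)\big)\ \ge\ \Psi(\xi+\zeta+v)\ =\ \Psi(\xi+\zeta),$$
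which is (2). $\square$

## 5 Net Architecture Optimization Problems

We now turn to the three remaining problems of [Lin and Vitter 1991]. The first asks whether an architecture can be made smaller with no loss of expressive power. The other two compare the power of two architectures.

OPTIMAL NET ARCHITECTURE
*Instance:* An architecture $F$ and an integer $K\ge1$.
*Question:* Is $\mathit{opt}(F)\le K$?

NET ARCHITECTURE NONCONTAINMENT
*Instance:* Architectures $F$ and $F'$.
*Question:* Does some function of $\mathit{Comp}(F)$ lie outside $\mathit{Comp}(F')$?

NET ARCHITECTURE INEQUIVALENCE
*Instance:* Architectures $F$ and $F'$.
*Question:* Do $\mathit{Comp}(F)$ and $\mathit{Comp}(F')$ differ?

We reduce from the truth of sentences $\Theta=(\forall p)(\exists w)(\forall x)\,\phi(p,w,x)$, which is $\Pi_3^p$-complete [Stockmeyer 1977]. Let $p$ have $r$ bits.

**Theorem 2** *Given $\Theta$ and $N\ge3$ in unary, we can construct in polynomial time an architecture $F$ of size $N+r+1$ such that $\mathit{opt}(F)\le2$ if $\Theta$ is true, and $\mathit{opt}(F)=N$ if $\Theta$ is false. Hence, for each fixed $0<\epsilon<1$, it is $\Pi_3^p$-hard to distinguish $\mathit{opt}(F)\le2$ from $\mathit{opt}(F)\ge|F|-|F|^\epsilon$.*

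*Proof:* Carry out the construction of Theorem 1 with $k=N$, giving $\Gamma$ the bits of $p$ as $r$ additional inputs. The forms $E$ and $g_j$ are then affine in $p$ and the other bits jointly, and we choose $M_0$ and $M'$ large enough for all $p$. For each fixed value of $p$ we obtain an $N$-cascade net $f_p$ on the other bits. The proof of Theorem 1 applies to it unchanged. Thus $\mathit{opt}(f_p)\le2$ if $(\exists w)(\forall x)\,\phi(p,w,x)$ holds, and $\mathit{opt}(f_p)=N$ otherwise.

Following Lin and Vitter, we let undefined nodes play the role of quantified bits. Add one node with constant output 1, and $r$ undefined nodes that read only this node. However such a node is filled in, its output is constant, and both constants are possible. Use these $r$ outputs in place of $p$.

The resulting architecture has $\mathit{Comp}(F)=\{f_p\mid p\in\{0,1\}^r\}$, and the first claim follows from (1). For the second, take $N\ge(r+1)^{1/\epsilon}$. $\square$

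We can now state the complete classification.

**Theorem 3** *The four problems have the following complexities:*

1. *OPTIMAL EQUIVALENT NET is $\Sigma_2^p$-complete, even for each fixed $K\ge2$. For $K=1$ it is co-$\mathcal{NP}$-complete.*
2. *OPTIMAL NET ARCHITECTURE is $\Pi_3^p$-complete, even for each fixed $K\ge2$. For $K=1$ it is co-$\mathcal{NP}$-complete.*
3. *NET ARCHITECTURE NONCONTAINMENT is $\Sigma_3^p$-complete, even when $F'$ is the 2-cascade architecture $\mathcal F_2$.*
4. *NET ARCHITECTURE INEQUIVALENCE is $\Sigma_3^p$-complete, even when $F'=\mathcal F_2$.*

*Proof:* The upper bounds and the case $K=1$ are in the appendix. Hardness in part 1 is Corollary 1, and hardness in part 2 is Theorem 2 with $N=K+1$. For part 3, the architecture $F$ of Theorem 2 satisfies $\mathit{Comp}(F)\not\subseteq \mathit{Comp}(\mathcal F_2)$ exactly when $\Theta$ is false.

For part 4 we use the union construction of Lin and Vitter. Place $F$ and $\mathcal F_2$ side by side. Select between their outputs by a hardwired multiplexer, controlled by a new undefined node with constant input. The new architecture computes exactly $\mathit{Comp}(F)\cup \mathit{Comp}(\mathcal F_2)$. This set differs from $\mathit{Comp}(\mathcal F_2)$ exactly when $\Theta$ is false. $\square$

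## 6 Conclusions

Lin and Vitter found that a second node takes the training problem from $\mathcal P$ to $\mathcal{NP}$-complete. For design problems the effect of the second node is larger. It takes net minimization from co-$\mathcal{NP}$ to $\Sigma_2^p$-complete, and architecture minimization from co-$\mathcal{NP}$ to $\Pi_3^p$-complete. Moreover, when two nodes suffice, returning the given net unchanged is the best worst-case guarantee available in polynomial time with an $\mathcal{NP}$ oracle, unless the hierarchy collapses.

Our results concern exact equivalence on boolean inputs, with size measured in nodes. The weights in the reduction have polynomially many bits but exponential magnitude. It would be interesting to know what gap survives when the weights are polynomially bounded, and whether Lemma 1 extends to smooth node functions.

## Appendix

The general upper bounds in Theorem 3 are those of [Lin and Vitter 1991, Theorem 9], and we recall why they hold. Every threshold function of $q$ boolean variables has integer weights and threshold of $O(q\log q)$ bits [Muroga et al 1961]. Hence nets of polynomial size, systems of polynomially many halfspaces, and completions of a given architecture all have descriptions of polynomial length. We may assume that $K$ is less than the size of the instance's net or architecture, since otherwise the answer is "Yes." With all quantifiers ranging over such descriptions and over inputs $\vec z$, we have

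- $\mathit{opt}(f)\le K$ if and only if $(\exists f'\in \mathit{Comp}(\mathcal F_K))(\forall\vec z)\,[f'(\vec z)=f(\vec z)]$;
- $\mathit{Comp}(F)\subseteq \mathit{Comp}(F')$ if and only if $(\forall f\in \mathit{Comp}(F))(\exists f'\in \mathit{Comp}(F'))(\forall\vec z)\,[f'(\vec z)=f(\vec z)]$.

The first line gives the upper bounds in Corollary 1. With $K$ halfspaces in place of $f'$, it gives those in Corollary 3. The second line puts containment in $\Pi_3^p$, which gives the bounds for all three architecture problems.

The case $K=1$ is a standard argument (compare [Hegedüs and Megiddo 1996]). For each input, the weights and thresholds that classify it as $f$ does form a convex subset of $\Re^{n+1}$. By Helly's theorem, if $f$ is not a threshold function, then some set of at most $n+2$ inputs already cannot be classified correctly by one unit. Linear programming verifies this in polynomial time. For an architecture, the certificate also includes a completion $f$. So both problems are in co-$\mathcal{NP}$.

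For hardness, let $\psi$ be a formula and let $z_1,z_2$ be new variables. A net for $\psi\wedge(z_1\oplus z_2)$ is equivalent to a single unit exactly when $\psi$ is unsatisfiable. A net is an architecture with no undefined nodes, so this covers both problems. $\square$

## References

B. Awerbuch and R. Kleinberg [2008]. "Online Linear Optimization and Adaptive Routing," *Journal of Computer and System Sciences,* **74**(1) (2008), 97–114.

A. Blum and R. L. Rivest [1992]. "Training a 3-Node Neural Network is NP-Complete," *Neural Networks,* **5**(1) (1992), 117–127.

G. H. Bradley [1971]. "Transformation of Integer Programs to Knapsack Problems," *Discrete Mathematics,* **1** (1971), 29–45.

D. Buchfuhrer and C. Umans [2011]. "The Complexity of Boolean Formula Minimization," *Journal of Computer and System Sciences,* **77**(1) (2011), 142–153.

V. Chvátal and P. L. Hammer [1977]. "Aggregation of Inequalities in Integer Programming," *Annals of Discrete Mathematics,* **1** (1977), 145–162.

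T. Hegedüs and N. Megiddo [1996]. "On the Geometric Separability of Boolean Functions," *Discrete Applied Mathematics,* **66** (1996), 205–218.

R. Jaakkola [2026]. "Propositional Formula Minimization is $\Sigma_2^p$-Complete under Many-One Reductions," arXiv:2610.34516 (2026).

J. S. Judd [1988]. "On the Complexity of Loading Shallow Neural Networks," *Journal of Complexity,* **4** (1988), 177–192.

S. Khot and R. Saket [2011]. "On the Hardness of Learning Intersections of Two Halfspaces," *Journal of Computer and System Sciences,* **77**(1) (2011), 129–141.

S. Lee [2026]. "NP-Hardness of Minimizing Neurons in Two-Hidden-Layer ReLU Neural Networks," arXiv:2610.11313 (2026).

A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász [1982]. "Factoring Polynomials with Rational Coefficients," *Mathematische Annalen,* **261** (1982), 515–534.

J.-H. Lin and J. S. Vitter [1991]. "Complexity Results on Learning by Neural Nets," *Machine Learning,* **6** (1991), 211–230.

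S. Muroga, I. Toda, and S. Takasu [1961]. "Theory of Majority Decision Elements," *Journal of the Franklin Institute,* **271** (1961), 376–418.

M. Padberg [1989]. "The Boolean Quadric Polytope: Some Characteristics, Facets and Relatives," *Mathematical Programming,* **45** (1989), 139–172.

L. J. Stockmeyer [1977]. "The Polynomial-Time Hierarchy," *Theoretical Computer Science,* **3** (1977), 1–22.

T. Tao and V. Vu [2006]. *Additive Combinatorics,* Cambridge University Press, Cambridge (2006).

C. Umans [1999]. "Hardness of Approximating $\Sigma_2^p$ Minimization Problems," *Proceedings of the 40th Annual Symposium on Foundations of Computer Science* (1999), 465–474.

C. Umans [2001]. "The Minimum Equivalent DNF Problem and Shortest Implicants," *Journal of Computer and System Sciences,* **63**(4) (2001), 597–611.

A. Wurm [2024]. "Robustness Verification in Neural Networks," arXiv:2403.13441 (2024).
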